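# Beliefs about Winning in Second-Price and Dominant-Strategy Auctions with Correlated Priors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lang (2023) characterized the feasible joint distributions of bidders' beliefs about winning. He also showed that, with independent priors, dominant-strategy auctions generate the same distributions as Bayesian ones. We ask how far these results extend when one-dimensional types may be arbitrarily correlated. Among distributions that are absolutely continuous with respect to the product of their marginals, we characterize those that the second-price auction generates without ties. The only restriction beyond feasibility is a form of the two-envelope paradox, and every feasible distribution in this class is generated by some dominant-strategy auction. With three or more bidders, one deterministic dominant-strategy auction generates every feasible distribution, with no regularity assumption. With two bidders the equivalence fails: we construct feasible distributions $\nu_\alpha$ that a dominant-strategy auction can generate exactly if and only if $\alpha$ is rational.

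## 1 Introduction

Deal one numbered card to each of $n$ players, without ties, and let the highest card win. The dealer may correlate the cards in any publicly known way. Each player looks at her card and works out her chance of winning. Which joint distributions of these chances can the dealer produce?

One restriction applies to every game, because only one player can win. Lang (2023, Theorem 1) showed that it is captured exactly by a belief-based form of the inequalities of Border (1991), which he calls the Border\* inequalities. A second restriction comes from comparing cards. Two players cannot both believe, whatever they are dealt, that their chance is one half. This is the impossibility behind the two-envelope paradox (Samet, Samet and Schmeidler, 2004). We show that, under a regularity condition, a suitable form of this impossibility is the only further restriction.

Formally, we ask how far two of Lang's theorems can be improved. His Theorem 1 lets the rule of the game vary with the beliefs to be generated, and we ask whether one fixed rule is enough. His Theorem 5 shows that Bayesian incentive compatible (BIC) and dominant strategy incentive compatible (DIC) auctions generate the same beliefs when priors are independent, and we ask whether independence is needed.

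Call a belief distribution *diffuse* if it is absolutely continuous with respect to the product of its marginals. This covers independent distributions, discrete distributions and distributions with a density. Our main result is that the second-price auction generates a diffuse feasible distribution without ties unless some Border\* inequality, involving only beliefs strictly between 0 and 1, holds nontrivially with equality state by state. In particular, every feasible distribution with a density comes from a game in which the highest card wins.

For the BIC-DIC equivalence, the answer depends on the number of bidders. The equivalence holds for diffuse distributions with any number of bidders. With at least three bidders it holds for all distributions, and one deterministic auction suffices. With two bidders it fails. The counterexample is built from an irrational rotation of the circle, and it also shows that diffuseness cannot be removed from the main result. The failure concerns exact generation, since every feasible distribution can be approximated in total variation by second-price beliefs.

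Section 2 presents the model and the main result. Section 3 gives the two equivalence theorems, and Section 4 the counterexample. Section 5 discusses earlier work. The remaining proofs are in the Appendix.

## 2 A High-Card Model

Let $N=\{1,\dots,n\}$, $n\ge2$, be the set of agents. Agent $i$ has a type $t_i\in[0,1]$, and the profile $t$ is drawn from a prior $\mu\in\Delta([0,1]^n)$. An *auction* is a map $a:[0,1]^n\to\Delta(N)$. All sets and maps are Borel. The winner $W$ is drawn from $a(t)$, and the belief of agent $i$ is
$$X_i=Q_i(t_i)=P(W=i\mid t_i).$$
We say that $a$ *generates* $\nu$ under $\mu$ if $X=(X_1,\dots,X_n)$ has distribution $\nu$. We write $\nu_i$ for the marginals of $\nu$.

The *second-price auction* gives the object to the highest type, breaking ties by index. A prior is *tie-free* if the highest type is almost surely unique. Every prior with a density is tie-free.

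A *test* is a profile $C=(C_1,\dots,C_n)$ of subsets of $[0,1]$. Put
$$E_C=\{x: x_i\in C_i\text{ for some }i\},\qquad s_C(x)=\sum_{i\in N}x_i\mathbf 1_{C_i}(x_i).$$
We call $\nu$ *feasible* if it satisfies the Border\* inequalities
$$\int s_C\,d\nu\le \nu(E_C)\ \text{ for every test }C,\qquad \sum_{i\in N}\int x_i\,d\nu_i=1. \tag{1}$$
By Lang (2023, Theorem 1), $\nu$ is feasible if and only if some auction generates it under some prior. Equivalently, $\nu$ has a *realization*: a random pair $(X,W)$, with $W\in N$, such that $X\sim\nu$ and $P(W=i\mid X_i)=X_i$ for all $i$. Every realization satisfies
$$P(X_W\in C_W)=\int s_C\,d\nu. \tag{2}$$

**Definition 1.** The distribution $\nu$ is *diffuse* if $\nu\ll\nu_1\otimes\dots\otimes\nu_n$.

It is enough that $\nu\ll m_1\otimes\dots\otimes m_n$ for some probability measures $m_i$. Indeed, $\nu$ is then concentrated on $\prod_i\{d\nu_i/dm_i>0\}$, where the two product measures are equivalent.

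**Definition 2.** A test $C$ is *riskless* for $\nu$ if $C_i\subseteq(0,1)$ for all $i$, $\nu(E_C)>0$, and $s_C=1$ holds $\nu$-almost everywhere on $E_C$.

### 2.1 Main Result

**Theorem 1.** *The second-price auction generates $\nu\in\Delta([0,1]^n)$ under some prior with a density if and only if $\nu$ is diffuse, is feasible, and has no riskless test. If $\nu$ has a riskless test, then the second-price auction does not generate it under any tie-free prior.*

The proof passes through an auxiliary random variable. Given a realization and a bounded random variable $H$ on the same probability space, define
$$D_iH(x_i)=\mathbb E\big[H\,(\mathbf 1_{\{W=i\}}-X_i)\,\big|\,X_i=x_i\big].$$
This is the covariance between $H$ and winning, as seen by agent $i$ with belief $x_i$. It vanishes when $x_i\in\{0,1\}$. We call $H$ *good news for all* if, for every $i$, $D_iH>0$ holds $\nu_i$-almost everywhere on $(0,1)$.

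We use four lemmas. The first two turn good news into cards, and the last two produce good news. Probability spaces are enlarged whenever extra randomization is needed.

Let $\Lambda$ be a countable linearly ordered set. Random variables $R_1,\dots,R_n$ with values in $\Lambda$ are *neutral ranks* if $P(W=i\mid X_i,R_i)=X_i$ for all $i$. An *interval system* is a family $(I_r)_{r\in\Lambda}$ of disjoint nondegenerate closed subintervals of $[0,1]$, ordered as $\Lambda$ is.

**Lemma 1.** *Every countable linearly ordered set has an interval system. Fix one, and let $(X,W)$ be a realization of $\nu$ with neutral ranks $R_i$. Then there are types $t_i\in I_{R_i}$ such that $X_i$ is a function of $t_i$ and $P(W=i\mid t_i)=X_i$. If $\nu$ is diffuse, then $t$ has a density.*

**Lemma 2.** *Let $(X,W)$ be a realization, and let $H$ be bounded with $D_iH\ge0$ for all $i$. Put $C_i=\{x_i\in(0,1):D_iH(x_i)=0\}$. There are neutral ranks in $(\mathbb Q\cap[0,1])\cup\{2\}$ such that, almost surely, $R_i=2$ exactly when $X_i\in C_i$, and the winner has the strictly highest rank when $X\notin E_C$.*

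*Proof.* Rescale so that $|H|\le1/2$. For $|h|\le1/2$, the map $\Phi_h(z)=z+hz(1-z)$ is an increasing bijection of $[0,1]$. Given $(X,W,H)$, draw $M$ with distribution function $\Phi_H$. Then $0<M<1$ almost surely.

Set $R_i=X_i$ if $X_i\in\{0,1\}$, and $R_i=2$ if $X_i\in C_i$. In the remaining case put
$$h_i^+=\mathbb E[H\mid X_i,W=i],\qquad h_i^-=\mathbb E[H\mid X_i,W\ne i].$$
These are functions of $X_i$. Since $D_iH(X_i)=X_i(1-X_i)(h_i^+-h_i^-)$, we have $h_i^+>h_i^-$.

The map $\Phi_h$ is affine in $h$. So, given $X_i$, the distribution function of $M$ is $\Phi_{h_i^+}$ if $i$ wins and $\Phi_{h_i^-}$ if she loses. Let $U_i=\Phi_{h_i^+}(M)$ if $i$ wins, and $U_i=\Phi_{h_i^-}(M)$ if she loses. Then $U_i$ is uniform conditional on $(X_i,\mathbf 1_{\{W=i\}})$. Let $R_i$ be the first rational, in a fixed enumeration, with
$$\Phi_{h_i^+}^{-1}(U_i)<R_i<\Phi_{h_i^-}^{-1}(U_i).$$
The ranks are neutral, because $R_i$ is a function of $(X_i,U_i)$. The left endpoint equals $M$ if $i$ wins, and the right endpoint equals $M$ if she loses. Hence, when $X\notin E_C$, the winner's rank is above $M$ and every loser's rank is below $M$. ∎

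For a realization, write $b_i(x)=P(W=i\mid X=x)$. Call the realization *hierarchical* if there are functions $\rho_i:[0,1]\to[0,1]$ such that, for $\nu$-almost every $x$ and all $i$,
$$b_i(x)>0\iff\rho_i(x_i)=\max_j\rho_j(x_j). \tag{3}$$

**Lemma 3.** *Every diffuse feasible $\nu$ has a hierarchical realization.*

**Lemma 4.** *Every hierarchical realization admits a bounded $H$, with $D_iH\ge0$ for all $i$, such that the test $C_i=\{x_i\in(0,1):D_iH(x_i)=0\}$ either has $\nu(E_C)=0$ or is riskless.*

*Proof of Theorem 1.* **Only If.** Feasibility follows from Lang's theorem. If the prior has a density, then $\nu$ is absolutely continuous with respect to the product of the images of Lebesgue measure under the $Q_i$. So $\nu$ is diffuse.

Now take any tie-free prior, and let $L=\max_jt_j$. Since $L=t_i$ when $i$ wins,
$$\mathbb E\big[-L(\mathbf 1_{\{W=i\}}-X_i)\mid t_i\big]=X_i\,\mathbb E[L-t_i\mid t_i].$$
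The right side is positive when $0<X_i<1$, because $P(L>t_i\mid t_i)=1-X_i$. Conditioning on $X_i$ shows that $H=-L$ is good news for all.

Suppose that $C$ is riskless. By (2), the nested events $\{X_W\in C_W\}\subseteq\{X\in E_C\}$ have the same probability. Hence
$$\sum_i\mathbf 1_{C_i}(X_i)\,(\mathbf 1_{\{W=i\}}-X_i)=0\quad\text{almost surely.} \tag{4}$$
Multiplying by $H$ and taking expectations gives $\sum_i\int_{C_i}D_iH\,d\nu_i=0$. This is impossible, since the integrands are positive and some $C_i$ has positive measure.

**If.** By Lemmas 3 and 4, some realization admits good news for all. Lemma 2 gives neutral ranks under which the winner's rank is almost surely strictly highest. Lemma 1 turns them into types with a joint density. Under this prior the second-price auction selects $W$, and the beliefs are $X$. ∎

### 2.2 Interpretations of Theorem 1

**1. Two envelopes.** A riskless test forces positive probability on one of the hyperplanes $\sum_{i\in S}x_i=1$, $S\subseteq N$. These are null under any product of atomless measures.

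**Corollary 1.** *Let $\nu$ be diffuse with atomless marginals, as is the case when it has a density. Then the second-price auction generates $\nu$ under some prior with a density if and only if (1) holds.*

With two agents, the obstruction is that uncertain beliefs are sometimes common knowledge.

**Corollary 2.** *Let $n=2$, and let $\nu$ be diffuse and feasible. The second-price auction generates $\nu$ under some tie-free prior if and only if there is no $p\in(0,1)$ with*
$$\nu(\{(p,1-p)\})=\nu_1(\{p\})=\nu_2(\{1-p\})>0.$$

*Proof.* Such a $p$ gives the riskless test $(\{p\},\{1-p\})$. Conversely, let $C$ be riskless. Almost everywhere on $E_C$ we have $x_1\in C_1$, $x_2\in C_2$ and $x_1+x_2=1$. By Fubini's theorem, the restriction of $\nu_1\otimes\nu_2$ to this line is concentrated on a countable set, and hence so is that of $\nu$. Thus $\nu$ has an atom $(p,1-p)\in C_1\times C_2$. The events $\{x_1=p\}$ and $\{x_2=1-p\}$ then coincide almost surely. ∎

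Aumann's (1976) theorem says that commonly known chances of winning must add up to one. In a two-player high-card game they must also be 0 or 1.

**2. A book without risk.** In Lang's no-trade interpretation, a mediator sells agent $i$ a unit bet on her own victory, at price $x_i$, whenever $x_i\in C_i$. Equation (4) says that under a riskless test the mediator breaks even almost surely, and not only on average.

With three agents this can happen although beliefs are not common knowledge. Let $\nu$ be uniform on the three permutations of $(\frac12,\frac12,0)$. It is feasible, but the test $C_i=\{\frac12\}$ is riskless. So no tie-free deal generates it.

**3. Good news for all.** The proof of Theorem 1 also gives a less explicit criterion that needs no regularity.

**Proposition 1.** *The second-price auction generates $\nu\in\Delta([0,1]^n)$ under some tie-free prior if and only if some realization of $\nu$ admits good news for all.*

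*Proof.* For necessity take $H=-\max_jt_j$, as above. For sufficiency apply Lemmas 2 and 1. ∎

**Example 1.** Let $X_1$ be uniform on $\{\frac13,\frac23\}$ and let $X_2=\frac12$. Take $H=\mathbf 1_{\{X_1=1/3\}}+\frac16\mathbf 1_{\{W=1\}}$. This is good news for agent 1 at each of her beliefs. It is also good news for agent 2, since $\mathbb E[H\mid W=2]=\frac23>\frac12=\mathbb E[H\mid W=1]$. This instance of Simpson's paradox yields a deal in which player 2's chance is always $\frac12$ and player 1's is always $\frac13$ or $\frac23$.

**Remark 1.** The priors constructed here are in general correlated even when $\nu$ is independent, and $Q_i$ need not be monotone. Finite decks would not suffice, since the highest card of a finite tie-free deck wins for sure.

## 3 BIC-DIC Equivalence with Correlated Priors

We now read types as private values. An auction is *DIC* if each $a_i$ is nondecreasing in $t_i$ for every $t_{-i}$. This is the usual condition for some payments to make truth-telling dominant. An auction is *BIC* under $\mu$ if some payments make truth-telling a Bayesian equilibrium.

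Lang defines BIC by monotonicity of the $Q_i$, which amounts to the same thing under independence. The choice does not matter below. Theorems 2 and 3 compare DIC auctions with all auctions, and the counterexample is BIC in both senses.

**Theorem 2.** *For $n\ge2$ and $\nu\in\Delta([0,1]^n)$, the following are equivalent.*

1. *Some auction generates $\nu$ under a prior with a density.*
2. *Some DIC auction generates $\nu$ under a prior with a density.*
3. *$\nu$ is diffuse and feasible.*

The auction used in the proof is the second-price auction with a raffle among very high bids. The raffle handles the beliefs that belong to a riskless test.

With a third bidder, neither diffuseness nor randomization is needed.

**Theorem 3.** *For each $n\ge3$ there is a deterministic DIC auction $a^\circ$ such that every feasible $\nu\in\Delta([0,1]^n)$ is generated by $a^\circ$ under some prior. If $\nu$ is diffuse, the prior can be chosen to have a density.*

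*Proof.* **The auction.** Order $\Lambda=\mathbb Z\times N$ lexicographically, and fix an interval system. A bid in $I_{(k,l)}$ has *level* $k$ and *names* agent $l$. A bid outside these intervals names agent 1.

Let $j$ be the lowest bidder, taking the smallest index in case of ties. The auction $a^\circ$ gives the object to the agent named by $j$. If $j$ names herself, it goes to agent $j+1$ modulo $n$. The winner is never $j$, so raising the winner's bid changes neither $j$ nor the outcome. Hence $a^\circ$ is DIC.

**The levels.** Define a probability distribution on $\mathbb Z$ by $\pi(k)=\pi(-k-1)=2^{-k-2}$ for $k\ge0$. Let
$$u(k)=\max(k+1,0)>k,\qquad d(k)=\min(k-1,-1)<k.$$
If $K\sim\pi$, then $u(K)$ has law $2\pi$ on $\{k\ge0\}$, and $d(K)$ has law $2\pi$ on $\{k<0\}$. The average of these two laws is $\pi$.

Take a realization $(X,W)$ of $\nu$. Given $(X,W)$, independently draw $K\sim\pi$ and a uniformly random ordered pair $(J,J')$ of distinct losers. Set $K_J=d(K)$ and $K_{J'}=u(K)$, and set $K_i=K$ for every other agent. Conditional on $(X,W)$, each $K_i$ has law $\pi$.

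**The names.** Every loser $i$ gets the name $L_i=W$. If $i$ wins, draw $L_i$ from $P(W\in\cdot\mid X_i,W\ne i)$, conditionally independently of the levels. When $X_i=1$, use any fixed name.

Given $X_i\in(0,1)$, the pair $R_i=(K_i,L_i)$ has law $\pi\otimes P(W\in\cdot\mid X_i,W\ne i)$, whether $i$ wins or loses. So these ranks are neutral, and Lemma 1 supplies types. Agent $J$ is the unique lowest bidder, and she names $W$. Thus $a^\circ$ selects $W$ and generates $\nu$. ∎

## 4 Failure of Equivalence with Two Bidders

Fix $\alpha\in(0,1)$. For $c\in[0,1)$, let $c^+$ and $c^-$ be the fractional parts of $c+\alpha$ and $c-\alpha$. Draw $\theta\in[0,1)$ with density $2\theta$, and choose a *leader* $J\in\{1,2\}$ by an independent fair coin. The leader receives the card $\theta^+$ and wins. The other agent receives the card $\theta$.

A given agent holds card $c$ and wins with density $c^-$. She holds $c$ and loses with density $c$. Her belief is therefore
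$$q(c)=\frac{c^-}{c+c^-}.$$
On $[\alpha,1)$, $q(c)=\frac{c-\alpha}{2c-\alpha}$ is strictly increasing and below $\frac12$. On $[0,\alpha)$, $q(c)=\frac{c+1-\alpha}{2c+1-\alpha}$ is strictly decreasing and above $\frac12$. So $q$ is injective.

Let $\nu_\alpha$ be the distribution of $(q(c_1),q(c_2))$, where $c_i$ is the card of agent $i$. It is feasible and symmetric. Its marginals have densities, but it is concentrated on finitely many arcs, so it is not diffuse.

**Theorem 4.** *Let $n=2$ and $\alpha\in(0,1)$.*

1. *Some DIC auction generates $\nu_\alpha$ under some prior on $[0,1]^2$ if and only if $\alpha$ is rational.*
2. *If $\alpha$ is irrational, then $\nu_\alpha$ has no riskless test, and it is generated by a BIC auction with $Q_i(t_i)=t_i$.*

*Proof of part 1.* **Only If.** Let $\alpha$ be irrational, and suppose that a DIC auction $a$ generates $\nu_\alpha$ under some prior. Put $c_i=q^{-1}(X_i)$, which is a function of $t_i$. The pair $(c_1,c_2)$ has the same law as the cards above. Since $2\alpha\notin\mathbb Z$, almost surely exactly one of $c_1=c_2^+$ and $c_2=c_1^+$ holds. This defines $J$ and $\theta$ as functions of $t$.

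*Step 1: the leader wins.* For every bounded $f$,
$$\mathbb E f(c_W)=\sum_i\mathbb E[f(c_i)q(c_i)]=\mathbb E f(c_J).$$
The first equality uses $P(W=i\mid t_i)=q(c_i)$. The second depends only on the law of the cards, and it holds in the original game. Cancelling the contribution of $\{W=J\}$ gives
$$\mathbb E[f(\theta)\mathbf 1_{\{W\ne J\}}]=\mathbb E[f(\theta^+)\mathbf 1_{\{W\ne J\}}].$$
So the measure $P(\theta\in\cdot\,,W\ne J)$ is invariant under an irrational rotation. It is therefore a constant multiple of Lebesgue measure. Its density is at most $2\theta$, so the constant is zero. Hence $W=J$ and $a_J(t)=1$ almost surely.

*Step 2: the winner has a weakly higher score.* Define the nondecreasing function
$$g(t_1)=\sup\big(\{0\}\cup\{z_2: a_1(z_1,z_2)=1\text{ for some }z_1\le t_1\}\big).$$
If $a_1(t)=1$, then $g(t_1)\ge t_2$. If $a_2(t)=1$, then $t_2\ge g(t_1)$. Otherwise there would be $z_1\le t_1$ and $z_2>t_2$ with $a_1(z_1,z_2)=1$, and DIC would give both $a_1(t_1,z_2)=1$ and $a_2(t_1,z_2)=1$.

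Put $r_1=g(t_1)$ and $r_2=t_2$. By Step 1, $r_J\ge r_{3-J}$ almost surely.

*Step 3: the scores are equal.* The weight $1/\theta$ is positive and has expectation 2. It equals $1/c_i^-$ when $i$ wins and $1/c_i$ when she loses. Conditioning on $t_i$ in the $i$-th term gives
$$\mathbb E\Big[\frac{r_J-r_{3-J}}{\theta}\Big]=\sum_i\mathbb E\Big[r_i\Big(\frac{q(c_i)}{c_i^-}-\frac{1-q(c_i)}{c_i}\Big)\Big]=0.$$
Hence $t_2=g(t_1)$ almost surely. Then $W=J$ is almost surely a function of $t_1$, so $X_1\in\{0,1\}$. This contradicts $0<q(c_1)<1$, which holds almost surely.

**If.** Let $\alpha=p/m$ with $p$ and $m$ positive integers, and let $e(\theta)\in[0,1/m)$ be the remainder of $\theta$ modulo $1/m$. Then $e(\theta^-)=e(\theta)$, and $0<e(\theta)\le\theta$ almost everywhere.

Change the original game so that the leader loses with probability $e(\theta)/(2\theta)$. A given agent now holds $c$ and wins with density
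$$c^--\tfrac12e(c^-)+\tfrac12e(c)=c^-.$$
So we have another realization of $\nu_\alpha$. Both agents win with positive probability at almost every belief profile, so it is hierarchical with $\rho_1=\rho_2=0$. By Lemma 5 in the Appendix, every distribution with a hierarchical realization is generated by a DIC auction. ∎

*Proof of part 2.* For $\theta>0$, the equation $q(\theta)+q(\theta^+)=1$ reduces to $\theta^-=\theta^+$, which is false. So $X_1+X_2\ne1$ almost surely, and no test is riskless.

Take the prior $\nu_\alpha$, so that $t_i=q(c_i)$. If one agent reports $q(c)$ and the other reports $q(c^+)$ for some $c$, give the object to the latter for free. Otherwise give it to agent 1 and charge each agent 1. Truthful reports yield $Q_i(t_i)=t_i$ and nonnegative payoffs.

Consider an agent with card $c$ and value $x=q(c)$. Her opponent holds $c^-$ with probability $x$ and $c^+$ with probability $1-x$. The only false report that can ever give her a positive payoff is $q(c^{++})$, which wins against $c^+$. Since $\alpha$ is irrational, this report is fined against $c^-$. Its expected payoff is at most $(1-x)x+x(x-1)=0$. So the auction is BIC. ∎

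**Remark 2.** Diffuseness cannot be dropped from Theorem 1 for any $n$, even if all priors are allowed. Take $\nu_\alpha$ with $\alpha$ irrational, and add $n-2$ agents whose belief is always 0. The result is feasible and has no riskless test. If the second-price auction generated it, deleting the added agents would contradict Theorem 4.

**Remark 3.** Letting the seller keep the object does not restore the equivalence. The equality in (1) forces a sale almost surely, and Step 2 uses only $a_1+a_2\le1$.

**Remark 4.** No counterexample can be robust to approximation. Given any realization, draw $K$ uniformly from $\{1,\dots,m\}$, independently of it, and set
$$t_i=\frac{K+\mathbf 1_{\{W=i\}}+X_i/2}{m+2}.$$
The second-price auction selects $W$, and the beliefs equal $X$ unless $K\in\{1,m\}$. Their distribution is thus within $2/m$ of $\nu$ in total variation. This is the familiar consecutive-numbers construction (see Gnedin, 2016, Section 3.3).

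## 5 Relation to Literature

The closest work is Lang (2023), from which we take the model, the Border\* inequalities and the question of BIC-DIC equivalence in beliefs. His characterization rests on Border (1991) and Che, Kim and Mierendorff (2013). With two agents it coincides with the characterization of feasible beliefs about a common event (Dawid, DeGroot and Mortera, 1995; Arieli, Babichenko, Sandomirskiy and Tamuz, 2021). These characterizations place no restriction on how the winner depends on the signals. Theorem 1 determines, for diffuse beliefs, when the winner can be the agent with the largest signal.

The paradox of guessing the larger number is described by Cover (1987) and surveyed by Gnedin (2016). Samet, Samet and Schmeidler (2004) proved that two distinct random numbers cannot both be independent of their order unless the order is certain. The necessity part of Theorem 1 is an extension of that observation. Our contribution is the converse, for which we know no precedent.

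For a fixed independent prior, BIC-DIC equivalence is due to Manelli and Vincent (2010) and Gershkov, Goeree, Kushnir, Moldovanu and Shi (2013). Also under independence, Andreyanov, Krasikov and Suzdaltsev (2026) show that highest-score allocations without ties induce exactly the extreme reduced forms. By Corollary 1, such allocations reach every feasible belief distribution with a density once correlation is allowed. Bachrach et al. (2026) compare the two solution concepts through revenue guarantees, including under arbitrary correlation. Our equivalence concerns beliefs and lets the prior vary, so it makes no claim about payoffs under a fixed prior.

Several tools have earlier sources. The variable $U_i$ in Lemma 2 is a conditional quantile signal, as in Strack and Yang (2024). For finite supports, Lemma 3 is the decomposition of a residual network into strong components. Thörnblad (2018) gives a related decomposition for tournament kernels. Diffuseness is the absolute continuity condition of Milgrom and Weber (1985), applied to beliefs. The auction $a^\circ$ is bossy in the sense of Satterthwaite and Sonnenschein (1981), and it resembles the jury mechanisms of Niemeyer and Preusser (2022). The fines in Theorem 4 follow the idea of Crémer and McLean (1988). Simon (2003) used ergodic type spaces to obstruct measurable equilibria. In our example, ergodicity pins down the winner and thereby rules out any monotone ordering of types.

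## A Appendix

### A.1 Proof of Lemma 1

Enumerate $\Lambda=\{r_1,r_2,\dots\}$ and put $z_k=\sum_{l:\,r_l<r_k}2^{-l}$. The closed middle thirds of the intervals $[z_k,z_k+2^{-k}]$ form an interval system.

Let $F_i$ be the distribution function of $\nu_i$, and let $F_i^{-1}(v)=\inf\{x\in[0,1]:F_i(x)\ge v\}$. Take uniform variables $\xi_i$ on $[0,1]$, independent of each other and of everything else. Put
$$V_i=F_i(X_i-)+\xi_i\,\nu_i(\{X_i\}).$$
Then $V_i$ is uniform, and $X_i=F_i^{-1}(V_i)$ almost surely. Let $t_i$ be the image of $V_i$ under the increasing affine map from $[0,1]$ onto $I_{R_i}$. The type $t_i$ determines $X_i$ and is a function of $(X_i,R_i,\xi_i)$. Neutrality therefore gives $P(W=i\mid t_i)=X_i$.

If $\nu$ has density $f$ with respect to $\bigotimes_i\nu_i$, then $(V_1,\dots,V_n)$ has Lebesgue density $f(F_1^{-1}(v_1),\dots,F_n^{-1}(v_n))$. The profile $t$ is always one of countably many invertible affine images of this vector. So it falls in any Lebesgue null set with probability zero. ∎

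### A.2 Proof of Lemma 3

Let $\mathcal B$ be the set of maps $b:[0,1]^n\to\Delta(N)$ with $\mathbb E[b_i(X)\mid X_i]=X_i$ for all $i$, where $X\sim\nu$. It is nonempty by feasibility, and it is closed under countable convex combinations. Mixing a maximizing sequence gives $b\in\mathcal B$ that maximizes $\sum_i\nu(b_i>0)$. Hence
$$b'_i=0\quad\nu\text{-almost everywhere on }\{b_i=0\},\quad\text{for all }b'\in\mathcal B,\ i\in N. \tag{5}$$
We show that the realization defined by $b$ is hierarchical.

*Step 1: the scores.* Let $Y=N\times[0,1]$, with the probability measure $m=\frac1n\sum_i\delta_i\otimes\nu_i$. For bounded nonnegative functions $g=(g_{ij})_{i\ne j}$ on $[0,1]^n$, define a measure on $Y\times Y$ by
$$\Gamma_g(B)=\sum_{i\ne j}\int g_{ij}(x)\,\mathbf 1_B\big((i,x_i),(j,x_j)\big)\,d\nu(x).$$
Diffuseness gives $\Gamma_g\ll m\otimes m$. Let $k$ be the density for $g_{ij}=b_j$, and let $k_0$ be the density for $g_{ij}=b_j\mathbf 1_{\{b_i=0\}}$. Choose finite versions with $0\le k_0\le k$. Informally, $k(u,v)>0$ means that $v$ sometimes wins when $u$ is present.

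Call $U\subseteq Y$ an *upper set* if $k=0$ almost everywhere on $U\times U^c$. Since $L^1(m)$ is separable, there is a sequence of upper sets $U_1,U_2,\dots$ that is dense among all upper sets for the distance $m(U\triangle U')$. Put
$$\rho=\sum_{l\ge1}3^{-l}\mathbf 1_{U_l},\qquad\rho_i(x_i)=\rho(i,x_i).$$
Then $\rho(u)\le\rho(v)$ almost everywhere on $\{k>0\}$. This proves the forward implication in (3).

Suppose that the reverse implication fails with positive probability. Then, with positive probability, an agent with $b_i=0$ has the same score as an agent with $b_j>0$. So $k_0$ has positive integral over $\{\rho(u)=\rho(v)\}$.

By Fubini's theorem, this set is, up to a null set, the countable union of the squares $A\times A$, where $A$ is a level set of $\rho$ with $m(A)>0$. Fix such an $A$ with $\int_{A\times A}k_0>0$. The value of $\rho$ determines every $\mathbf 1_{U_l}$, so each $U_l$ contains $A$ or misses it. By density,
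$$m(U\cap A)\in\{0,m(A)\}\quad\text{for every upper set }U. \tag{6}$$

*Step 2: $A$ is strongly connected.* Let $\kappa=\min(k,1)$, and define
$$\kappa^{(1)}=\kappa,\qquad\kappa^{(l+1)}(u,w)=\int\kappa^{(l)}(u,v)\kappa(v,w)\,dm(v),\qquad r=\sum_{l\ge1}2^{-l}\kappa^{(l)}.$$
For all $u$ and $w$,
$$\kappa(u,w)\le2r(u,w),\qquad\int r(u,v)\kappa(v,w)\,dm(v)\le2r(u,w). \tag{7}$$
The second inequality shows that $S_u=\{w:r(u,w)>0\}$ is an upper set for every $u$.

Let $A_0=\{u\in A:m(S_u\cap A)=0\}$ and $\psi(w)=\int_{A_0}r(u,w)\,dm(u)$. If $\psi(w)=0$, integrating (7) over $u\in A_0$ shows that $\kappa(\cdot,w)$ vanishes almost everywhere on $A_0\cup\{\psi>0\}$. Hence $A_0\cup\{\psi>0\}$ is an upper set. Since $\int_A\psi\,dm=0$, it meets $A$ in $A_0$ up to a null set.

By (6), $m(A_0)$ is $0$ or $m(A)$. In the second case $r$, and with it $k$ and $k_0$, would vanish almost everywhere on $A\times A$. So $m(A_0)=0$. Applying (6) to the sets $S_u$ now gives $r>0$ almost everywhere on $A\times A$.

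*Step 3: a circulation.* By Step 2, for some $l\ge1$ the measure on $Y^{l+1}$ with density
$$\min\{k_0(u_0,u_1),1\}\prod_{p=1}^{l}\kappa(u_p,u_{p+1}),\qquad u_{l+1}=u_0,$$
with respect to $m^{\otimes(l+1)}$ is nonzero. Let $f$ be the average of the densities of its $l+1$ marginals on the pairs $(u_p,u_{p+1})$, $0\le p\le l$.

All factors are at most 1 and $m$ is a probability measure, so $0\le f\le k$. Each $u_p$ occurs once as a first coordinate and once as a second, so the two marginals of $f\,d(m\otimes m)$ coincide. The pair $(u_0,u_1)$ gives $\int fk_0>0$.

Let $\varphi=f/k$ where $k>0$, and $\varphi=0$ elsewhere. Define
$$g_{ij}(x)=\tfrac1n\,b_j(x)\,\varphi\big((i,x_i),(j,x_j)\big),\qquad b_i'=b_i+\sum_{j\ne i}(g_{ij}-g_{ji}).$$
Since $\sum_{j\ne i}g_{ji}\le b_i$, the map $b'$ takes values in $\Delta(N)$. The measure $\Gamma_g$ has density $f/n$, so its two marginals coincide. This says that $\mathbb E[b_i'(X)-b_i(X)\mid X_i]=0$ for all $i$. Thus $b'\in\mathcal B$. However,
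$$\sum_i\int_{\{b_i=0\}}b_i'\,d\nu=\frac1n\int\varphi\,k_0\,d(m\otimes m)>0,$$
which contradicts (5). ∎

### A.3 Proof of Lemma 4

Let $\mathcal H$ be the convex cone of bounded functions $H$ of $(X,W)$ with $D_iH\ge0$ almost everywhere for all $i$. Take a sequence $H_l\in\mathcal H$, with $|H_l|\le1$, along which $\sum_i\nu_i(D_iH_l>0)$ tends to its supremum over $\mathcal H$. Then $H^*=\sum_l2^{-l}H_l$ attains the supremum.

Let $d_i$ be a nonnegative version of $D_iH^*$, and put $C_i=\{x_i\in(0,1):d_i(x_i)=0\}$. Since $H^*+H\in\mathcal H$ for every $H\in\mathcal H$, maximality gives
$$D_iH=0\text{ almost everywhere on }C_i,\quad\text{for all }H\in\mathcal H,\ i\in N. \tag{8}$$

Let $\delta(x)>0$ be the minimum of 1 and of those numbers $d_i(x_i)$ that are positive. We use the following consequence of (8).

**Claim.** *Let $G$ be a function of $(X,W)$ with $|G|\le\delta(X)$. If $D_iG\ge0$ almost everywhere on $C_i$ for all $i$, then $D_iG=0$ almost everywhere on $C_i$ for all $i$.*

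Indeed, $|D_iG|\le d_i$ on $(0,1)\setminus C_i$, and $D_iG=0$ on $\{0,1\}$. So $H^*+G\in\mathcal H$, and (8) applies.

It remains to show that $s_C=1$ almost everywhere on $E_C$.

*Step 1: every agent with $X_i\in C_i$ can win.* Let $L=\max_j\rho_j(X_j)$. By (3), $L=\rho_W(X_W)$ almost surely. Hence
$$D_i(-L)(X_i)=X_i\,\mathbb E[L-\rho_i(X_i)\mid X_i]\ge0.$$
By (8), $\rho_i(X_i)=L$ almost surely on $\{X_i\in C_i\}$. By (3), $b_i(X)>0$ there.

*Step 2: one of these agents does win.* Take $G=-\delta(X)\mathbf 1_{\{X_W\notin C_W\}}$. On $\{X_i\in C_i\}$ we have $G\mathbf 1_{\{W=i\}}=0$, and so
$$D_iG(X_i)=X_i\,\mathbb E[\delta(X)\mathbf 1_{\{X_W\notin C_W\}}\mid X_i]\ge0.$$
By the Claim, $X_W\in C_W$ almost surely on $\{X\in E_C\}$. Equation (2) gives
$$\int s_C\,d\nu=\nu(E_C). \tag{9}$$

*Step 3: their beliefs add up to at least one.* Put $\beta(x)=\delta(x)\min\{b_i(x):x_i\in C_i\}$ if $0<s_C(x)<1$, and $\beta(x)=0$ otherwise. Take
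$$G=\beta(X)\,\frac{X_W\mathbf 1_{\{X_W\in C_W\}}}{b_W(X)}.$$
Then $0\le G\le\delta(X)$, and
$$\mathbb E[G\mathbf 1_{\{W=i\}}\mid X]=\beta(X)X_i\mathbf 1_{C_i}(X_i),\qquad\mathbb E[G\mid X]=\beta(X)s_C(X).$$
So, on $\{X_i\in C_i\}$,
$$D_iG(X_i)=X_i\,\mathbb E\big[\beta(X)(1-s_C(X))\mid X_i\big]\ge0.$$
By the Claim, $\beta\,(1-s_C)=0$ almost everywhere on $E_C$. By Step 1, $\beta>0$ almost everywhere on $E_C\cap\{s_C<1\}$. Hence $s_C\ge1$ almost everywhere on $E_C$, and (9) forces equality. ∎

### A.4 Proof of Theorem 2

Statement 2 clearly implies statement 1. The argument that statement 1 implies statement 3 is the same as in Theorem 1. That statement 3 implies statement 2 follows from Lemma 3 and the next lemma.

**Lemma 5.** *If $\nu$ has a hierarchical realization, then some DIC auction generates $\nu$ under some prior. If $\nu$ is also diffuse, the prior can be chosen to have a density.*

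*Proof.* Take $H$ and $C$ from Lemma 4, and the ranks from Lemma 2. We have $s_C=1$ almost everywhere on $E_C$. By (2), $X_W\in C_W$ almost surely on $\{X\in E_C\}$.

Construct types as in Section A.1, with $I_2=[\frac23,1]$ and all other intervals inside $[0,\frac13]$. They have a joint density if $\nu$ is diffuse. Define the nondecreasing functions
$$\tau_i(t_i)=\begin{cases}F_i^{-1}(3t_i-2)&\text{if }t_i\ge\frac23,\\0&\text{otherwise.}\end{cases}$$
If $\sum_j\tau_j(t_j)>0$, let $a_i(t)=\tau_i(t_i)/\sum_j\tau_j(t_j)$. Otherwise use the second-price auction.

Fix $t_{-i}$. If $\tau_j(t_j)>0$ for some $j\ne i$, then $a_i$ is a nondecreasing function of $\tau_i(t_i)$. If not, $a_i$ follows the second-price rule while $\tau_i(t_i)=0$ and equals 1 afterwards. So $a$ is DIC.

Almost surely $\tau_i(t_i)=X_i\mathbf 1_{C_i}(X_i)$. If $X_i\in C_i$, then $a_i(t)=X_i/s_C(X)=X_i$. If $X_i\notin C_i$, then $a_i(t)=\mathbf 1_{\{W=i\}}$: on $E_C$ both sides vanish, and off $E_C$ agent $W$ has the highest rank. The type $t_i$ determines which case applies, and in both cases $\mathbb E[a_i(t)\mid t_i]=X_i$. Hence $a$ generates $\nu$. ∎
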